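# An Alternating Level Rule That Prevents Cycling from Any Feasible Network Basis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The network augmenting path (NAP) algorithm avoids cycling by confining the simplex method to a special class of bases. This paper asks whether the choice of the outgoing arc can prevent cycling at all other bases, using only the paths from the ends of the incoming arc to the root. It can. A rule that counts the changes in direction of degenerate arcs on these paths is shown to be finite from every feasible basis, for every choice of profitable incoming arcs. It needs no memory or stored perturbation, and it reduces to the NAP rule on NAP bases. Under cyclic pricing it retains Cunningham's bound on stalling, up to one polynomial additive term for the whole computation. Finally, all deterministic rules that prevent cycling from every basis, and that see only the directions of the degenerate arcs on the two paths, are determined. Every one of them is governed by the same count.

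## 1. INTRODUCTION

A new rule for selecting the outgoing arc in the primal network simplex method is developed in this paper, together with a converse showing that its main features are unavoidable.

Cunningham [5] and Barr, Elam, Glover and Klingman [2] proved that the method is finite when it is restricted to strongly feasible, or NAP, bases. The latter authors call a basis *NAP equivalent* if it acquires this structure when the root is moved or the two directions are interchanged. They observe that many degenerate bases are not NAP equivalent, and they rebuild such bases, with artificial arcs if necessary, before pivoting begins. The question considered here is whether rebuilding is needed at all. Can a rule as simple as the NAP rule be applied directly to any basis?

The familiar safeguards do not settle this. Lexicographic ordering [8] can begin anywhere, but its perturbation is constructed from the starting basis and must then be carried along. Wolfe's recursive technique [12] also keeps auxiliary data. The NAP rule amounts to a perturbation that need not be stored [5, 11], but that perturbation is feasible only for NAP bases. Cunningham and Klincewicz [7] showed that a natural variant of Cunningham's method can cycle. Bland's rule [4] and the methods for limiting degenerate pivots in [1, 3, 10] restrict the incoming variable.

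The rule proposed here gives each node a *level*, which counts the alternations between upward and downward degenerate arcs on its path to the root. In a degenerate pivot, the rule climbs from the end of the incoming arc that has the greater level, breaking ties by parity, and drops the first blocking arc it meets. For networks with positive capacities and a fixed root, the following results are obtained.

(1) The rule is finite from every feasible basis, whichever profitable arcs enter (Theorem 1).

(2) No level ever rises. With cyclic pricing, a computation on $n$ nodes and $m$ arcs that contains $D$ nondegenerate pivots has at most $mn(D+\Lambda+1)$ pivots. Here $\Lambda\le n(n-1)/2$ is the sum of the starting levels (Theorem 2). For a NAP start, $\Lambda=0$ and the bound is that of Cunningham [6].

(3) Consider deterministic rules that see only the directions of the degenerate arcs on the two paths to the root, and not node names, costs or the size of the network. Such a rule prevents cycling from every basis if and only if it obeys an explicit condition on levels (Theorem 3). Apart from a choice of parity at the root, it must agree with the proposed rule in every degenerate pivot in which the ends of the incoming arc differ in level by at most one.

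The use of successive levels of degeneracy is reminiscent of [12]. Here, however, the levels are read from the current tree.

## 2. BACKGROUND

The problem is to minimize $\sum c_{ij}x_{ij}$ subject to flow conservation with given node requirements and to $0\le x_{ij}\le u_{ij}$, where $0<u_{ij}\le\infty$. The network is connected and has $n$ nodes and $m$ arcs. A basis is a spanning tree together with an assignment of each remaining arc to one of its bounds. All bases considered are feasible. The tree hangs from a fixed root $\rho$. The node potentials satisfy $\pi_\rho=0$ and $c_{ij}+\pi_i-\pi_j=0$ on basic arcs.

### Directions of Degenerate Arcs

An arc at one of its bounds admits a flow change in only one direction. Such an arc will always be drawn in that direction, so a saturated arc is reversed and its cost negated. With this convention, a nonbasic arc $p\to q$ is *profitable* if $c_{pq}+\pi_p-\pi_q<0$. Basic arcs are unprofitable.

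A basic arc at a bound is *degenerate*. It is *upward* if it points toward the root and *downward* otherwise. A NAP basis is a basis without downward arcs.

Contracting the nondegenerate basic arcs gives the *reduced tree*. A basis is NAP equivalent exactly when all arcs of its reduced tree point toward a single node, or all point away from a single node.

### The Basis Exchange

Let $p\to q$ be the incoming arc, and let $z$ be the lowest common ancestor of $p$ and $q$. Flow is sent around the cycle that runs from $z$ down to $p$, across to $q$, and up to $z$. The arcs that limit this change most severely are *blocking*, and one of them is dropped. If none exists, the problem is unbounded and the method stops.

The pivot is degenerate exactly when the $z$-$p$ path has an upward arc or the $z$-$q$ path has a downward arc. These are then the blocking arcs. The two paths are called the *sides* of the cycle. The NAP rule drops the last blocking arc in the above traversal of the cycle.

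**Remark 1:** Let a degenerate pivot drop an arc $e$ of the $z$-$p$ path, and let $y$ be the lower end of $e$. The subtree below $e$ is then rehung from $q$ by the upward arc $p\to q$. Upward and downward arcs exchange types on the $y$-$p$ path, and all other basic arcs keep their types. The potentials in the subtree rise by a common positive amount, and the remaining potentials are unchanged. If $e$ lies on the $z$-$q$ path, the corresponding statements hold and the potentials in the subtree fall.

**Proof:** Only the predecessor relations on the $y$-$p$ path are reversed. The potentials of the subtree shift together until the negative reduced cost of $p\to q$ becomes zero. ∎

## 3. LEVEL DEFINITIONS AND THE LEVEL RULE

### Levels

Fix a *root level* $\ell(\rho)\in\{0,1\}$. The standard choice is 0. If $x$ is the predecessor of $y$, the *level* $\ell(y)$ is defined to be

- $\ell(x)$, if the arc joining them is nondegenerate;
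- the least even integer $\ge\ell(x)$, if the arc is upward;
- the least odd integer $\ge\ell(x)$, if the arc is downward.

The level $\ell(e)$ of a basic arc is the level of its lower end. With root level 0, the NAP bases are those in which every level is zero.

Two facts follow from the definition. Along a path leading away from the root, the level rises by zero or one at each step. Also, if the path from a node to a descendant is held fixed, the level of the descendant is a nondecreasing function of the level of the node.

Reversing every arc and changing the root level interchanges $p$ with $q$, upward with downward, and even with odd. Arguments that are symmetric in this sense will be given for one side only.

### Admissible Arcs

For a blocking arc $e$ in a degenerate pivot, let $\ell'(e)$ be the level that the incoming arc would receive if $e$ were dropped. If $e$ is on the $z$-$p$ path, this is the least even integer $\ge\ell(q)$. If $e$ is on the $z$-$q$ path, it is the least odd integer $\ge\ell(p)$.

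The arc $e$ is *admissible* if either

(a) $\ell'(e)<\ell(e)$, or

(b) $\ell'(e)=\ell(e)$ and $e$ is the lowest blocking arc on its side.

The *leading side* is the $z$-$p$ path if $\ell(p)>\ell(q)$, or if these two levels are equal and even. Otherwise it is the $z$-$q$ path.

**Remark 2:** In a degenerate pivot, the leading side contains a blocking arc, and its lowest blocking arc is admissible. If $|\ell(p)-\ell(q)|\le1$, no other arc is admissible.

**Proof:** Let $\lambda$ be the greatest level of a blocking arc. By symmetry, assume that $\lambda$ is even. The lowest blocking arc $e$ of the $z$-$p$ path then has level $\lambda$, and $\ell(z)\le\lambda$. On the $z$-$q$ path, the level could pass from $\lambda$ to $\lambda+1$ only across a downward arc, which would be a blocking arc of greater level. Hence $\ell(q)\le\lambda$, so $\ell'(e)\le\lambda$ and $e$ is admissible.

Any admissible arc $g$ of the $z$-$p$ path satisfies
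$$\ell(q)\le\ell'(g)\le\ell(g)\le\ell(p),$$
and the two middle terms are even. Its side is therefore leading. By symmetry, every admissible arc is on the leading side. In case (a) the two middle terms differ by at least two, which proves the last assertion. ∎

### The Level Rule

(1) In a degenerate pivot, drop the lowest blocking arc of the leading side.

(2) In a nondegenerate pivot, traverse the cycle from $z$ in the direction of the flow change. Drop the last blocking arc if $\ell(z)$ is even, and the first if $\ell(z)$ is odd.

On a NAP basis with root level 0, this is the NAP rule.

As an illustration, consider the tree with degenerate arcs $a\to\rho$, $a\to b$, $c\to b$ and $\rho\to d$. It is not NAP equivalent. The levels of $\rho,a,b,c,d$ are $0,0,1,2,1$. If $c\to d$ enters, the blocking arcs are $a\to\rho$, $c\to b$ and $\rho\to d$. The NAP rule would drop $\rho\to d$ and raise $d$ to level 3. The level rule drops $c\to b$ and leaves every level unchanged.

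## 4. PROPERTIES OF THE LEVEL RULE

The level rule has two basic properties: it never raises a level, and it cannot repeat a basis while the levels stand still.

**Lemma 1:** No pivot made by the level rule raises the level of any node.

**Proof:** First let the pivot be degenerate, with the outgoing arc $e$ on the $z$-$p$ path, and let $y$ be the lower end of $e$. The $y$-$p$ path has no upward arc before the pivot, so by Remark 1 it has no downward arc afterward. All its nodes therefore receive the even level $\ell'(e)$. By Remark 2, this is at most $\ell(e)$, and hence at most their former levels. Every other node of the rehung subtree descends from one of these nodes along an unchanged path, so its level does not rise either.

Now let the pivot be nondegenerate. After the flow change, the arcs of the cycle that lie at a bound are exactly the blocking arcs, and they point against the traversal. If the last one is dropped, the others become upward arcs. If the first one is dropped, the others become downward arcs. Under the level rule, therefore, every node of the cycle receives level $\ell(z)$, which is at most its former level. The assertion for the other nodes follows as before. ∎

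**Theorem 1:** Start from any feasible basis and choose profitable incoming arcs arbitrarily. If every degenerate pivot drops an admissible arc, for a fixed root level, then the simplex method is finite. In particular, the level rule is finite.

**Proof:** Nondegenerate pivots reduce the cost, so it is enough to show that no basis recurs in a run of degenerate pivots. Let $n_j$ be the number of nodes of level $j$, and put
$$\Phi_j=(-1)^j\sum_{\ell(v)=j}\pi_v .$$
It will be shown that each such pivot lexicographically increases
$$(n_0,\dots,n_n,\ \Phi_0,\dots,\Phi_n).$$

Let $e$ be dropped. Before the pivot, all nodes of the rehung subtree have level at least $\ell(e)$. Afterward they have level at least $\ell'(e)$, with equality at the top of the subtree. In case (a), therefore, $n_{\ell'(e)}$ increases and the earlier counts are unchanged.

In case (b), $e$ is the choice of the level rule, since admissible arcs lie on the leading side. By Lemma 1 no level rises. If some level falls, the vector of counts increases lexicographically. If none falls, Remark 1 shows that $\Phi_j$ is unchanged for $j<\ell(e)$ and that $\Phi_{\ell(e)}$ increases. ∎

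Following [6], a *stage* is a nonempty block of consecutive pivots such that each arc is unprofitable at some basis of the block, the first and last bases included. *Cyclic pricing* examines the arcs in a fixed circular order and enters each arc found profitable. A full pass that makes a pivot is then a stage with at most $m$ pivots. The next proof applies the stage argument of [6] to the levels in turn.

**Theorem 2:** Apply the level rule, with root level 0, from a feasible basis whose levels sum to $\Lambda$. If the computation has $D$ nondegenerate pivots, it contains fewer than $n(D+\Lambda+1)$ successive stages. With cyclic pricing it has at most $mn(D+\Lambda+1)$ pivots. In all cases $\Lambda\le n(n-1)/2$.

**Proof:** The level of a node is at most its depth, which gives the bound on $\Lambda$. By Lemma 1, at most $D+\Lambda$ pivots change the flow or a level. It remains to show that any $n$ successive stages contain such a pivot.

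Suppose that some $n$ successive stages do not. Throughout these stages the reduced tree has the same nodes at the same levels, and the potentials within each contracted node move together. Let $T^*$ be the last reduced tree and $\pi^*$ the last potentials. List the nodes of $T^*$ as $v_0=\rho,v_1,\dots,v_k$, first by level and then by depth in $T^*$. The claim is that the potentials of $v_0,\dots,v_i$ are constant after stage $i$.

This holds for $i=0$. Assume it for $i-1$, and let $v_i$ have level $\lambda$, which by symmetry may be taken even. Dropping an arc of level $j$ changes the potential of a node of level $j$. Hence no arc of level less than $\lambda$ is dropped after stage $i-1$. Dropping an arc of level greater than $\lambda$ does not affect $v_i$. By Remark 1, the potentials of $v_i$ can thereafter only rise.

In $T^*$, the node $v_i$ is joined by an upward arc $a\to b$ to a node earlier in the list. At some basis of stage $i$ this arc is unprofitable, so that
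$$\pi_a\ \ge\ \pi_b-c_{ab}\ =\ \pi^*_b-c_{ab}\ =\ \pi^*_a .$$
The potentials of $v_i$ have thus reached their final values, and the claim follows.

Since $k\le n-1$, no potential changes in stage $n$. This contradicts Remark 1. ∎

## 5. CHARACTERIZATION OF THE NONCYCLING TRACE RULES

The *trace* of a degenerate pivot is the part of the reduced tree formed by the paths from $p$ and $q$ to the root. It records the directions of the arcs and the positions of $p$, $q$ and $\rho$, and nothing else. A *trace rule* is a function that assigns to each trace one of its blocking arcs. The level rule is an example. A trace rule is *noncycling* if it never repeats a basis, for any network, any feasible start and any choice of profitable arcs.

**Theorem 3:** A trace rule is noncycling if and only if there is a root level, 0 or 1, for which every arc it selects is admissible.

Sufficiency is Theorem 1. For necessity, a noncycling trace rule is fixed throughout this section. It is first shown to agree with the level rule on paths of two arcs. Such pivots are then used to turn any inadmissible choice into a cycle.

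Only networks with zero requirements and zero flow are needed, so a basis is simply a rooted tree of directed arcs. Parallel arcs are permitted. They can be avoided by replacing each arc $i\to j$ with an arc $i\to k$ and a basic arc $(k,j)$ of cost 0, flow 1 and capacity 2, where $k$ is a new node and the requirements are adjusted. This changes no trace.

### Moves and Weights

A *move* at a tree is an ordered pair $(p,q)$ whose tree path contains a blocking arc, that is, an arc directed from the $p$ end toward the $q$ end. The move inserts $p\to q$ and drops the arc selected by the rule. No costs are involved. If $p\to q$ is already in the tree, the move replaces it by a parallel copy.

The *tail side* of a tree arc is the node set of the component containing its tail when the arc is deleted. In a move, the outgoing and incoming arcs have the same tail side.

The next lemma uses a duality between closed walks and linear weights, of the kind employed in [9].

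**Lemma 2:** Let $F$ be a tree containing the root. Let $\mathcal K$ be a nonempty set of trees on a common larger node set, each containing $F$. Suppose that any member of $\mathcal K$ can be reached from any other by moves that stay in $\mathcal K$ and drop no arc of $F$. Regard $F$ as one node. Then there are node weights $\beta$, not all zero and summing to zero, such that
$$\beta(S)=\sum_{v\in S}\beta_v\ \ge\ 0$$
for the tail side $S$ of every arc outside $F$ in every member of $\mathcal K$.

**Proof:** Suppose not. By Farkas' lemma, the indicator vectors $\mathbf 1_S$ then generate, as a cone, the whole space of node vectors modulo constants.

Take a closed sequence of moves, dropping no arc of $F$, that stays in $\mathcal K$ and visits every member. At each member, insert the parallel replacement of every arc outside $F$. If $S_i$ is the tail side in move $i$, then every set $S$ occurs among the $S_i$. Since $-\sum_i\mathbf 1_{S_i}$ lies in the cone, there are numbers $\theta_i>0$ for which $\sum_i\theta_i\mathbf 1_{S_i}$ is constant.

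Put $\pi^0=0$ and $\pi^i=\pi^{i-1}+\theta_i\mathbf 1_{S_i}$. Give the arcs of the first tree cost zero, and give the arc $p\to q$ inserted by move $i$ the cost $\pi^i_q-\pi^i_p$. Identify arcs that have the same tail, head and cost. By induction, $\pi^i$ is the potential vector after move $i$, up to a constant, and that move enters an arc of reduced cost $-\theta_i$. The moves are thus simplex pivots. The last potential vector is constant, so all arcs of the last tree have cost zero. The first basis has recurred, which is a contradiction. ∎

If the weights are viewed as supplies, $\beta(S)$ is the flow they induce on the corresponding tree arc. This flow will be called the *$\beta$-flow*. A move subtracts the $\beta$-flow of the outgoing arc from that of every blocking arc. Consequently, a move within $\mathcal K$ whose path avoids the arcs of $F$ must drop a blocking arc of least $\beta$-flow.

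### Paths of Two Arcs

**Lemma 3:** For one of the two root levels, the rule agrees with the level rule on every move whose tree path has two arcs.

**Proof:** There is a choice only when the path is $p\to v\to q$. The following statements will be proved, whatever the remainder of the path to the root may be.

(i) If $z=v$ and the arc above $v$ is upward, then $v\to q$ is dropped.

(ii) If $z=q$, then $p\to v$ is dropped.

Reversing all arcs gives another noncycling trace rule. Applied to that rule, (i) and (ii) show that $p\to v$ is dropped if $z=v$ and the arc above $v$ is downward, and that $v\to q$ is dropped if $z=p$. These four choices are those of the level rule. Only the trace with $z=v=\rho$ remains. Take root level 0 if the rule drops $v\to q$ there, and root level 1 otherwise.

*A closed set of trees.* Let $F$ be any path from the root to a node $t$, with arbitrary arc directions. The case $t=\rho$ is included. Add disjoint node sets $X$, $Y$ and $I$ of sizes 4, 4 and 9. Call an arc *allowed* if it leads from $X\cup I$ to a different node of $I\cup Y\cup\{t\}$.

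Consider the spanning trees made of $F$ and allowed arcs, and the moves that insert allowed arcs. There are finitely many such trees, so some set $\mathcal K$ of them is strongly connected and closed under these moves. Let $\beta$ be given by Lemma 2, with $\beta_t$ denoting the weight of $F$. Since the $\beta$-flows are nonnegative, $\beta\ge0$ on $X$ and $\beta\le0$ on $Y\cup\{t\}$.

*Trees that belong to $\mathcal K$.* Let $H$ be a tree of allowed arcs, each with an end in $I$. Suppose that $H$ contains $I$ and all nodes of nonzero weight, and that its $\beta$-flow is positive on every arc. The claim is that attaching the remaining nodes of $X\cup Y\cup\{t\}$ to arbitrary nodes of $I$, and adding $F$, gives a member of $\mathcal K$.

Assign cost 0 to the arcs of $H$ and $F$, cost 3 to allowed arcs with no end in $I$, and cost 1 to the other allowed arcs. Run the simplex method, with zero requirements, from a member of $\mathcal K$. No directed cycle has negative cost, so every pivot is a move. The method therefore stops at some $T\in\mathcal K$ with no profitable arc.

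The $\beta$-flow of $T$ is feasible, and hence optimal, for the supplies $\beta$. Its cost is thus zero, so it equals the $\beta$-flow of $H$, and $H\subseteq T$. No arc of cost 3 is in $T$, because its ends are joined through $I$ by a directed path of cost at most 2. The remaining nodes are accordingly attached directly to $I$, each by one arc of $\beta$-flow zero.

Now insert an allowed arc joining such a node to any other node of $I$. Its old arc is the only blocking arc of $\beta$-flow zero, so that arc is dropped. Repeating this step proves the claim.

*Three test trees.* Let $W>0$ be the total positive weight. Choose $x\in X$, $y\in Y$ and distinct $u,v\in I$ such that
$$\beta_x\le W/4,\qquad |\beta_y|\le W/4,\qquad |\beta_u|+|\beta_v|\le \tfrac29\cdot 2W<W/2 .$$
Call the nodes of $X$ and the positive nodes of $I$ *senders*. Call the nodes of $Y\cup\{t\}$ and the negative nodes of $I$ *receivers*.

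Some sender outside $\{x,u,v\}$ has positive weight. In each tree below, any unplaced nodes of $I$ of weight zero are inserted in series in the arc leaving that sender. This does not affect the traces used, and the claim then places each tree in $\mathcal K$.

The first tree has the arc $u\to v$, an arc into $u$ from every sender outside $\{u,v\}$, and an arc from $v$ to every receiver outside $\{u,v\}$. The $\beta$-flow on $u\to v$ is at least
$$W-|\beta_u|-|\beta_v|>|\beta_y| .$$
The move $(u,y)$ therefore drops $v\to y$. Here $z=v$, and the arc above $v$ is the upward arc $v\to t$. Since $F$ is arbitrary, (i) follows.

Suppose next that $|\beta_t|\le\beta_x$. The second tree has the arcs $v\to u$ and $v\to t$, an arc into $v$ from every sender outside $\{u,v\}$, and an arc from $u$ to every receiver outside $\{u,v,t\}$. The $\beta$-flow on $v\to u$ is at least
$$W-|\beta_t|-|\beta_u|-|\beta_v|>W/4\ge\beta_x .$$
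The move $(x,u)$ then drops $x\to v$, contrary to (i). Hence $|\beta_t|>\beta_x$.

The third tree has an arc into $v$ from every other sender and an arc from $v$ to every other receiver. Since $\beta_x<|\beta_t|$, the move $(x,t)$ drops $x\to v$. This proves (ii). ∎

### Rearranging a Tree

Fix the root level given by Lemma 3, and suppose that the rule selects an inadmissible arc $e$ in some trace $V$. Choose $V$ so that $\lambda=\ell(e)$ is as small as possible.

From now on, let $F$ be the subtree of $V$ formed by the root and the nodes of level less than $\lambda$. Let $f$ be a node of $F$ of level $\lambda-1$, or let $f=\rho$ if $\ell(\rho)=\lambda$. Nodes outside $F$ are called *free*.

A tree containing $F$ is *regular* if the least level of a free node is $\lambda$. The levels of its free nodes then form an interval of integers. Conversely, any assignment of levels to the free nodes whose values form an interval beginning at $\lambda$ is realized by a regular tree. It suffices to hang the free nodes from $f$ in a path, in order of level, directing each arc according to the parity of its lower end. Such a tree is called a *sorted path*.

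**Lemma 4:** Let $T$ and $T'$ be regular trees on the same nodes, and suppose that no node has a greater level in $T'$ than in $T$. Then $T'$ can be reached from $T$ by moves that drop no arc of $F$.

**Proof:** Three operations are used. In the first two, a free node $x$ receives a new predecessor, taking its subtree with it and keeping the direction of its arc. These two operations preserve all levels and are reversible.

*Transfer.* Suppose that $\ell(\rho)<\lambda$ and that the predecessor of $x$ is in $F$, so that $\ell(x)=\lambda$. Then $x$ can be rehung from any other node $f'$ of $F$ of level $\lambda-1$. To see this, take $\lambda$ even and make the move $(x,f')$. Every blocking arc $g$, other than the arc above $x$, lies in $F$ and has $\ell(g)<\lambda\le\ell'(g)$. Such an arc is inadmissible, so the minimality of $\lambda$ excludes its selection.

By transfers, it may be assumed that $f$ is the only node of $F$ adjacent to free nodes, in both $T$ and $T'$. The remaining operations involve only $f$ and the free nodes.

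*Sliding.* Let $w\ne x$ be a neighbor of the predecessor of $x$, with $\ell(w)\in\{\ell(x)-1,\ell(x)\}$. Then $x$ can be rehung from $w$. Indeed, if $\ell(x)$ is even, the move $(x,w)$ has a path of two arcs and the side of $x$ is leading, so Lemma 3 applies. The odd case is symmetric.

Sliding converts the tree into any sorted path $f=v_0,v_1,v_2,\dots$ with the same levels. Suppose that $v_0,\dots,v_{i-1}$ are in place, and put $j=\ell(v_i)$. The tree path from the predecessor of $v_i$ to $v_{i-1}$ first climbs through unplaced nodes, all of level $j$. It meets the placed nodes at level $j-1$ or $j$, and then descends through placed nodes of these two levels. Thus $v_i$ can slide to $v_{i-1}$. By reversibility, the lemma follows when $T$ and $T'$ have the same levels.

*Lowering.* If the levels differ, choose a node $x$ of greatest level $j$ in $T$ among those whose level is smaller in $T'$. Then $j>\lambda$. If $T$ has a node of level greater than $j$, so does $T'$. In that case $T'$ also has a node of level $j$, and by the choice of $x$ this node has level $j$ in $T$. Hence either $j$ is the greatest level of $T$, or $x$ is not alone at its level.

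Pass to a sorted path in which $x$ is the first node of level $j$. The successor of $x$, if there is one, also has level $j$. The predecessor $w$ of $x$ is free and has level $j-1$. Let $w'$ be the predecessor of $w$. Taking $j$ even, the arcs are $w'\to w\leftarrow x$. The move $(w',x)$ has only one blocking arc and produces $w'\to x\to w$. It lowers $x$ to level $j-1$ and changes no other level. Induction on the sum of the levels completes the proof. ∎

### Proof of Theorem 3

Let $y$ be the lower end of $e$. The inadmissible move raises $y$ above level $\lambda$. This is clear if $\ell'(e)>\lambda$. Otherwise $\ell'(e)=\lambda$ and there is another blocking arc below $e$. That arc changes type and lies above $y$ after the move, so again $y$ has level greater than $\lambda$. In both cases $F$ is retained and no free node falls below level $\lambda$.

Let $s$ be one more than the number of nodes of $V$, and let $\mu$ exceed every level in $V$. Take $s(\mu-\lambda+1)$ free nodes. Call a regular tree *balanced* if it has exactly $s$ free nodes at each level $\lambda,\dots,\mu$.

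The main step is the following assertion. From any balanced tree, and for any free node $x$, one can reach a balanced tree in which $x$ is a leaf of level $\lambda$, and also one in which $x$ is a leaf of level $\lambda+1$.

First rearrange the given tree by Lemma 4, without changing levels, as follows.

- Extend $F$ to a copy of $V$, and attach one further leaf of level $\lambda$ to $f$. This uses at most $s-1$ free nodes, which can be chosen to avoid $x$.
- Call the other free nodes *spare*. They include a node of each level $\lambda,\dots,\mu$. Hang them from $y$ in a path, in order of level.

Now make the inadmissible move. The leaf at $f$ ensures that the resulting tree is regular. The level of $y$ rises, while the arcs of the spare path keep their types. Hence every spare node rises by at least two levels.

List the free nodes in order of their former levels. Bring those that are not spare to the front, and put $x$ in position $s$ or position $s+1$, as desired. Assign the levels $\lambda,\dots,\mu$ to successive blocks of $s$ positions. Nodes that are not spare receive level $\lambda$, and $x$ receives $\lambda$ or $\lambda+1$. Any other node has moved back at most $s$ positions, so it receives at most one more than its former level. No node is therefore assigned more than its present level.

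These levels are realized by a sorted path of the free nodes other than $x$, with $x$ attached as a leaf to a node of its own level. Lemma 4 shows that this balanced tree can be reached, which proves the assertion.

Finally, consider all trees on this node set that contain $F$, under the moves that drop no arc of $F$. Among the strong components containing a balanced tree, choose one, $\mathcal K$, from which no other such component can be reached. By the assertion, each free node $x$ is a leaf with an upward arc in one member of $\mathcal K$, and a leaf with a downward arc in another. The weights of Lemma 2 must then satisfy both $\beta_x\ge0$ and $\beta_x\le0$. They vanish on all free nodes and, since they sum to zero, on $F$ as well. This contradicts Lemma 2. The rule therefore selects only admissible arcs. ∎

By Remark 2, every noncycling trace rule coincides with the level rule, for one of the two root levels, whenever $|\ell(p)-\ell(q)|\le1$.

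## 6. COMPUTATIONAL CONSIDERATIONS

The level rule can be implemented without an additional node label. Adding an even constant to all levels on the cycle does not change its decision. It therefore needs only the cycle and the parity of $\ell(z)$. With root level 0, this parity is odd exactly when the nearest degenerate arc above $z$ exists and is downward. Thus the rule uses one bit of information beyond the cycle and the position of $z$, and Lemma 3 shows that every noncycling trace rule must consult this bit.

Alternatively, the levels may be stored. The leading side is then known before either path is traced, and by Remark 2 a degenerate pivot is always detected on that side. This preserves the early recognition of degeneracy emphasized in [2]. After a degenerate pivot, the levels can be revised in the same subtree traversal that revises the potentials. After a nondegenerate pivot, they need revision only if some node of the cycle had a level greater than $\ell(z)$. By Lemma 1 and its proof, this happens at most $\Lambda$ times in the whole computation.

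No computational tests are reported here, and the additive term in Theorem 2 is not claimed to be best possible. Theorem 3 does not cover rules that read node names, costs or the rest of the tree.
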